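# Length independent generalization bounds for deep SSM architectures via scalar contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rácz, Petreczky and Daróczy showed that deep State-Space Models (SSMs) with stable blocks satisfy a PAC bound in which the sequence length does not appear. We give a short proof of their theorem, after repairing some errors in its printed statement. The proof rests on one observation: on a bounded interval, every Lipschitz function is a shifted odd function. A single scalar inequality then covers ReLU, sigmoid and gated layers. The only results we quote are the textbook Rademacher generalization bound and the textbook contraction lemma. For ReLU blocks, the same argument replaces a numerical factor exponential in the depth by a linear one.

## 1 Introduction

Deep SSMs alternate linear dynamical systems with nonlinear maps that act on each time step separately. They are designed for long sequences, so a useful generalization bound should not grow with the length. Rácz, Petreczky and Daróczy [1] obtained such a bound from the $\ell_1$ and $H_2$ norms of the systems.

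Their proof introduces *Rademacher Contractions* between Banach spaces, shows that they compose, and verifies the property for each kind of layer. Sigmoid, ReLU and gated layers each call on a different contraction theorem. We therefore ask:

> *Is the ordinary scalar contraction lemma enough?*

It is. Our contributions are the following.

**One rule for all nonlinearities.** Odd functions commute with changes of sign, so the scalar lemma applies to them even under an absolute value. A shift reduces every other activation to this case. The product in a gate is a difference of two squares, so it falls under the same rule.

**A short proof of the PAC bound.** We collect all time steps and channels of a layer in one family of real-valued functions. Hidden SSMs, weight matrices, pooling and decoding then become the same operation, a linear combination with bounded $\ell_1$ weight. The theorem follows by induction over the blocks.

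**Constants.** The theorem is false exactly as printed in [1], and Appendix C gives counterexamples and the repairs. The proof in [1] also drops a factor 2. We prove the repaired theorem with this factor in all cases. We prove it without the factor unless some multilayer perceptron (MLP) uses a sigmoid of slope greater than $1/2$.

**Outline of the paper.** Section 2 reviews earlier work, and Sections 3 and 4 describe the problem. Section 5 states the lemmas and the theorem, and Section 6 evaluates the constants in an example. Appendix A states the two quoted results. The complete proofs are in Appendix B.

## 2 Related work

**PAC bounds for SSMs.** Liu and Li [2] give a data-dependent bound for a single linear SSM. Honarpisheh et al. [3] treat selective SSMs by covering numbers. For the deep architectures considered here, the only proof we know is that of [1]. From it we keep the idea of using the $H_2$ norm in the first block and the $\ell_1$ norm afterwards.

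Besides the two facts in our Appendix A, that proof uses Truong's vector-valued contraction theorem [4], the Ledoux–Talagrand comparison with absolute values [5], and Maurer's vector contraction inequality [6]. We need none of these, and no notion of contraction between Banach spaces.

**PAC bounds for deep networks.** Induction over the layers of an $\ell_1$-bounded network is classical [7, 8]. Neyshabur, Tomioka and Srebro [9, Theorem 12] observed that odd activations lose no constant factor in this induction. Truong [4] treats an even activation by applying its odd extension to $|h|$, which enlarges the function class. Our Lemma 5.3 applies an odd extension to a translate of $h$ instead. Writing a product as a difference of squares is a standard device.

For plain feedforward networks, Golowich, Rakhlin and Shamir [10] obtain a square-root depth factor through exponential moments. In that setting their depth factor is better than the one in our Corollary 5.6.

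## 3 Informal statement of the result

**Learning problem.** An input is a sequence $\mathbf u=(\mathbf u[1],\dots,\mathbf u[T])$ in $\mathbb R^{n_{\rm in}}$, and its label $y$ is a real number. Let $S=\{(\mathbf u_j,y_j)\}_{j=1}^N$ be an i.i.d. sample from a distribution $\mathcal D$. The true and empirical losses of a model $f$ are

$$
\mathcal L(f)=\mathbb E_{\mathcal D}\,\ell(f(\mathbf u),y),\qquad
\mathcal L^S_{emp}(f)=\frac1N\sum_{j=1}^N\ell(f(\mathbf u_j),y_j).
$$

**Model class of SSMs.** An SSM $\Sigma=(A,B,C,D)$ sends a sequence $\mathbf v$ to the sequence $\mathcal S_\Sigma\mathbf v$ given by

$$
\mathbf x[1]=0,\qquad \mathbf x[t+1]=A\mathbf x[t]+B\mathbf v[t],\qquad
(\mathcal S_\Sigma\mathbf v)[t]=C\mathbf x[t]+D\mathbf v[t].
$$

It is stable if $A$ has spectral radius less than 1. A deep SSM stacks such systems, with a nonlinear layer and a residual connection for each.

**Theorem 3.1 (Informal theorem).** *For deep SSMs with bounded system norms and weights, bounded data and a Lipschitz loss, with probability greater than $1-\delta$ every model satisfies*

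$$
\mathcal L(f)-\mathcal L^S_{emp}(f)\le\frac{K_{\mathcal F}+K_\ell\sqrt{2\log(4/\delta)}}{\sqrt N}.
$$

*The constants do not depend on $T$, on the widths or on the state dimensions.*

## 4 Formal problem setup

**Notation.** Sequences are identified with vectors, so $\|\mathbf u\|_2^2=\sum_t\|\mathbf u[t]\|_2^2$. An *entry* of a sequence is the value of one channel at one time. For a matrix $W$, we write $W_j$ for its $j$th row, $\|W\|_{2,2}$ for its spectral norm, and $\|W\|_{\infty,\infty}=\max_j\|W_j\|_1$. Scalar functions act on vectors coordinatewise. The $\varepsilon_j$ are independent uniform signs.

### 4.1 Deep SSMs

**Stable SSMs.** Put $H_0=D$ and $H_k=CA^{k-1}B$ for $k\ge1$. The $\ell_1$ and $H_2$ norms of a stable system are

$$
\|\Sigma\|_1=\max_j\sum_{k\ge0}\|(H_k)_j\|_1,\qquad
\|\Sigma\|_2=\Big(\sum_{k\ge0}\|H_k\|_F^2\Big)^{1/2}.
$$

Since $(\mathcal S_\Sigma\mathbf v)[t]=\sum_{k=0}^{t-1}H_k\mathbf v[t-k]$, every entry of $\mathcal S_\Sigma\mathbf v$ has the form

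$$
\langle\mathbf w,\mathbf v\rangle,\qquad\text{with}\quad
\|\mathbf w\|_1\le\|\Sigma\|_1,\quad \|\mathbf w\|_2\le\|\Sigma\|_2. \tag{1}
$$

This is the only property of SSMs that we use.

**Nonlinear layers.** A *sigmoid* is a 1-Lipschitz map $\sigma:\mathbb R\to[-1,1]$ such that $\sigma-\frac12$ is odd. These conditions force $0\le\sigma\le1$.

An *MLP layer* with $M\ge1$ hidden layers is a composition of $M+1$ affine maps $\mathbf x\mapsto W\mathbf x+\mathbf b$, with an activation after each map except the last. A *gated linear unit (GLU) layer* is a map

$$
\mathbf x\mapsto \mathrm{GELU}(\mathbf x)\odot\sigma\big(W\,\mathrm{GELU}(\mathbf x)\big).
$$

Here $\odot$ is the coordinatewise product and $\mathrm{GELU}(t)=t\Phi(t)$, with $\Phi$ the standard normal distribution function.

**Definition 4.1.** A *deep SSM* of depth $L$ computes

$$
\begin{aligned}
\mathbf z_1[t]&=W_{\rm Enc}\mathbf u[t],\\
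\mathbf z_{i+1}[t]&=g_i\big((\mathcal S_{\Sigma_i}\mathbf z_i)[t]\big)+\alpha_i\mathbf z_i[t]\qquad(1\le i\le L),\\
f(\mathbf u)&=\frac1T\sum_{t=1}^TW_{\rm Dec}\mathbf z_{L+1}[t],
\end{aligned}
$$

where each $g_i$ is an MLP or GLU layer and $W_{\rm Dec}$ is a row vector.

### 4.2 Assumptions

**Assumption 4.2.** The family $\mathcal F$ of deep SSMs, the loss and the data satisfy the following.

1. **Architecture.** All models share $L$ and $\alpha_1,\dots,\alpha_L$. Their $i$th nonlinear layer belongs to a family $\mathcal G_i$.
2. **Lipschitz loss.** The loss is nonnegative, is $L_\ell$-Lipschitz in each argument, and has $\ell(y,y)=0$.
3. **Bounded data.** Almost surely $\|\mathbf u\|_2\le K_{\mathbf u}$ and $|y|\le K_y$.
4. **Stability.** Every system is stable, with $\|\Sigma\|_1\le K_1$ and $\|\Sigma\|_2\le K_2$.
5. **Encoder and decoder.** $\|W_{\rm Enc}\|_{2,2}\le K_{\rm Enc}$ and $\|W_{\rm Dec}\|_{\infty,\infty}\le K_{\rm Dec}$.
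6. **Nonlinear layers.** Each $\mathcal G_i$ is of one of two kinds.
   - MLPs with $M_i$ hidden layers and a fixed activation, ReLU or a sigmoid. Their affine maps satisfy $\|W\|_{\infty,\infty}\le K_{W,i}$ and $\|\mathbf b\|_\infty\le K_{b,i}$.
   - GLUs with a fixed sigmoid and $\|W\|_{\infty,\infty}\le K_{{\rm GLU},i}$.

These conditions follow from Assumption 4.7 of [1], except for the decoder norm. With the spectral norm printed there, the theorem fails (Appendix C).

Call block $i$ *steep* if $\mathcal G_i$ consists of MLPs whose activation is a sigmoid that is not $\frac12$-Lipschitz. ReLU MLPs, MLPs with the logistic sigmoid, and GLUs are not steep.

## 5 Main results

Let $\mathcal U=\{\mathbf u:\|\mathbf u\|_2\le K_{\mathbf u}\}$. We measure complexity by the usual Rademacher average, normalized and maximized over all samples.

**Definition 5.1.** For a nonempty family $\mathcal H$ of real functions on $\mathcal U$, let

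$$
|\mathcal H|=\sup_{h\in\mathcal H,\ \mathbf u\in\mathcal U}|h(\mathbf u)|,\qquad
\gamma(\mathcal H)=\sup_{n\ge1}\ \sup_{\mathbf u_1,\dots,\mathbf u_n\in\mathcal U}\ \frac1{\sqrt n}\,\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{j=1}^n\varepsilon_jh(\mathbf u_j)\Big|.
$$

Taking $n=1$ shows that

$$
|\mathcal H|\le\gamma(\mathcal H). \tag{2}
$$

The first lemma collects standard facts.

**Lemma 5.2 (Linear rules).**

- *(a) The functionals $\langle\mathbf w,\cdot\rangle$ with $\|\mathbf w\|_2\le K$ have $\gamma\le KK_{\mathbf u}$. The constants in $[-K,K]$ have $\gamma\le K$.*
- *(b) The sums $h+h'$ with $h\in\mathcal H$ and $h'\in\mathcal H'$ have $\gamma\le\gamma(\mathcal H)+\gamma(\mathcal H')$.*
- *(c) The finite sums $\sum_kw_kh_k$ with $h_k\in\mathcal H$ and $\sum_k|w_k|\le K$ have $\gamma\le K\gamma(\mathcal H)$.*

The number of terms in (c) plays no role. Together with (1), this is why $T$ does not enter the bound. The next lemma handles every nonlinearity.

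**Lemma 5.3 (Shift lemma).** *Let $|\mathcal H|\le s$ and let $\phi$ be $\lambda$-Lipschitz on $[-s,s]$. If $\phi$ is odd, then $\gamma(\phi\circ\mathcal H)\le\lambda\gamma(\mathcal H)$. For arbitrary $\phi$,*

$$
\gamma(\phi\circ\mathcal H)\le\lambda\big(\gamma(\mathcal H)+s\big)+|\phi(-s)|. \tag{3}
$$

What remains is to check that these rules give the constants of [1].

**Table 1.** The constants of [1], with the omitted bias terms restored. The index $i$ is suppressed in $M,K_W,K_b,K_{\rm GLU}$.

| $\mathcal G_i$ | $\mu_i(r)$ | $c_i$ | $\hat r_i(r)$ |
|---|---|---|---|
| ReLU MLP | $(4K_W)^{M+1}$ | $K_b+4K_b\sum_{q=1}^M(4K_W)^q$ | $K_W^{M+1}r+K_b\sum_{q=0}^MK_W^q$ |
| Sigmoid MLP | $K_W^{M+1}$ | $K_b+(K_b+\frac12)\sum_{q=1}^MK_W^q$ | $K_W+K_b$ |
| GLU | $16(rz^2+z)$, where $z=K_{\rm GLU}+1$ | $0$ | $r$ |

**Lemma 5.4.** *Let $|\mathcal H|\le r$ and $\gamma(\mathcal H)\le a$. Let $\mathcal H'$ consist of the coordinates of $g(h_1,h_2,\dots)$, for all $g\in\mathcal G_i$ and $h_k\in\mathcal H$. Then*

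$$
|\mathcal H'|\le\hat r_i(r),\qquad \gamma(\mathcal H')\le\mu_i(r)a+c_i. \tag{4}
$$

*If block $i$ is not steep, then also*

$$
2\gamma(\mathcal H')\le\mu_i(r)a+c_i+\hat r_i(r). \tag{5}
$$

To state the theorem, put $\kappa_1=K_2$ and $\kappa_i=K_1$ for $i>1$. Define

$$
r_1=K_{\rm Enc}K_{\mathbf u},\qquad
r_{i+1}=\hat r_i(\kappa_ir_i)+|\alpha_i|r_i,\qquad
p_i=\kappa_i\,\mu_i(\kappa_ir_i)+|\alpha_i|,
$$

$$
\mu=K_{\rm Enc}K_{\rm Dec}\prod_{i=1}^Lp_i,\qquad
c=K_{\rm Dec}\sum_{j=1}^Lc_j\prod_{i=j+1}^Lp_i,\qquad
K_\ell=2L_\ell\max\{K_{\rm Dec}r_{L+1},K_y\}.
$$

**Theorem 5.5 (Main).** *Let Assumption 4.2 hold and let $\delta\in(0,1)$. Put $\theta=1$ if no block is steep, and $\theta=2$ otherwise. With probability greater than $1-\delta$ over $S\sim\mathcal D^N$,*

$$
\forall f\in\mathcal F:\qquad
\mathcal L(f)-\mathcal L^S_{emp}(f)\le
\theta\,\frac{\mu K_{\mathbf u}L_\ell+cL_\ell}{\sqrt N}
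+K_\ell\sqrt{\frac{2\log(4/\delta)}N}.
$$

*Sketch of the proof.* The entries produced by the encoder and the first SSM are linear functionals of $\mathbf u$, so Lemma 5.2(a) applies to them. Every later linear map is covered by Lemma 5.2(c), and every nonlinear layer by Lemma 5.4. Induction gives $\gamma(\mathcal F)\le\mu K_{\mathbf u}+c$, and the Rademacher generalization bound finishes the proof. Appendix B has the details. ∎

**Discussion and interpretation of Theorem 5.5.** The argument of [1] leads to $\theta=2$ for every architecture, although $\theta=1$ is printed. Theorem 5.5 contains that bound, and it justifies the printed factor when no block is steep. Neither proof establishes $\theta=1$ for steep blocks.

By (3), a ReLU adds at most $|\mathcal H|$ to the complexity, whereas the estimate in [1] multiplies the complexity by 4. Keeping the additive form gives the following.

**Corollary 5.6.** *Suppose in addition that every $\mathcal G_i$ consists of ReLU MLPs, and let $m=M_1+\dots+M_L$. With probability greater than $1-\delta$,*

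$$
\forall f\in\mathcal F:\qquad
\mathcal L(f)-\mathcal L^S_{emp}(f)\le\frac{K_\ell}{\sqrt N}\Big(m+1+\sqrt{\tfrac12\log(4/\delta)}\Big).
$$

Products of weight norms still enter through the output radius in $K_\ell$.

## 6 Numerical example

Take six ReLU blocks with $M_i=1$, $\alpha_i=1$ and $K_{b,i}=0$. Let every other constant in Assumption 4.2 equal 1. Then $p_i=17$, $c=0$, $r_7=64$ and $K_\ell=128$.

Apart from the confidence term, the coefficient of $N^{-1/2}$ given by the constants of [1] is $17^6=24{,}137{,}569$. In Corollary 5.6 it is $7\cdot128=896$.

## 7 Conclusions

Bounded system norms make each entry of an SSM output a linear combination whose weight is bounded uniformly in time. After a shift, scalar contraction handles all the nonlinearities. These two facts suffice for the length independent bound. The argument does not cover selective SSMs, since there the vector $\mathbf w$ in (1) depends on the input.

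## Appendix A. Rademacher complexity

**Fact A.1** ([11, Lemma 26.9]). *If $V\subset\mathbb R^n$ is bounded and $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ are $\lambda$-Lipschitz, then*

$$
\mathbb E\sup_{v\in V}\sum_j\varepsilon_j\phi_j(v_j)\le\lambda\,\mathbb E\sup_{v\in V}\sum_j\varepsilon_jv_j.
$$

It suffices that the $\phi_j$ are Lipschitz on a closed interval containing all the $v_j$, since they can be continued by constants outside it.

**Fact A.2** ([12, Theorem 3.3], rescaled). *Let $Z,Z_1,\dots,Z_N$ be i.i.d., let $\mathcal Q$ be a family of functions with values in $[0,K]$, and let $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$
\sup_{q\in\mathcal Q}\Big(\mathbb Eq(Z)-\frac1N\sum_jq(Z_j)\Big)
\le\frac2N\,\mathbb E\sup_{q\in\mathcal Q}\sum_j\varepsilon_jq(Z_j)+K\sqrt{\frac{\log(1/\eta)}{2N}}.
$$

We apply this to continuous functions on a compact subset of a Euclidean space. The suprema may then be taken over a countable dense subfamily, so they are measurable.

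## Appendix B. Proofs

**Proof of Lemma 5.2.** By Cauchy–Schwarz and the orthogonality of the signs,

$$
\mathbb E\sup_{\|\mathbf w\|_2\le K}\Big|\sum_j\varepsilon_j\langle\mathbf w,\mathbf u_j\rangle\Big|
\le K\,\mathbb E\Big\|\sum_j\varepsilon_j\mathbf u_j\Big\|_2
\le K\Big(\sum_j\|\mathbf u_j\|_2^2\Big)^{1/2}\le KK_{\mathbf u}\sqrt n.
$$

Replacing each $\mathbf u_j$ by the number 1 gives the claim for constants. Parts (b) and (c) are the triangle inequality, applied for each choice of signs. ∎

**Proof of Lemma 5.3.** If $\phi$ is odd, then

$$
\sup_{h\in\mathcal H}\Big|\sum_j\varepsilon_j\phi(h(\mathbf u_j))\Big|
=\sup_{h\in\mathcal H\cup-\mathcal H}\ \sum_j\varepsilon_j\phi(h(\mathbf u_j)).
$$

The same identity holds with $\phi$ removed, so Fact A.1 gives the first claim.

In general, set $\psi(t)=\phi(t-s)-\phi(-s)$ for $0\le t\le2s$, and $\psi(-t)=-\psi(t)$. Since $\psi(0)=0$, this is an odd $\lambda$-Lipschitz function on $[-2s,2s]$. Every $h\in\mathcal H$ satisfies

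$$
\phi(h)=\psi(h+s)+\phi(-s).
$$

The odd case and Lemma 5.2(a,b) now give (3). ∎

**Proof of Lemma 5.4.** An affine layer turns the bounds $(r,a)$ into $(K_Wr+K_b,\ K_Wa+K_b)$, by the triangle inequality and Lemma 5.2. ReLU and GELU do not increase absolute values, and sigmoids take values in $[0,1]$. This proves $|\mathcal H'|\le\hat r_i(r)$ in all three cases. We turn to $\gamma$.

*ReLU MLP.* Apply (3) with $s$ the supremum norm of the family of preactivations. Since $\mathrm{ReLU}(-s)=0$, inequality (2) shows that a ReLU at most doubles $\gamma$. Hence

$$
\gamma(\mathcal H')\le2^MK_W^{M+1}a+K_b\sum_{q=1}^M(2K_W)^q+K_b.
$$

Termwise comparison with Table 1 gives (4). It also gives (5), because $K_b\le\hat r_i(r)$.

*Sigmoid MLP.* Since $\sigma-\frac12$ is odd, the activation turns a bound $b$ on $\gamma$ into $b+\frac12$. Let $b$ be the resulting bound on the last preactivations. Then

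$$
\gamma(\mathcal H')\le K_W\big(b+\tfrac12\big)+K_b=\mu_i(r)a+c_i.
$$

If $\sigma$ is $\frac12$-Lipschitz, the last activation gives $(b+1)/2$ instead. Thus

$$
2\gamma(\mathcal H')\le K_W(b+1)+2K_b\le\mu_i(r)a+c_i+K_W+K_b.
$$

*GLU.* Put $K=K_{\rm GLU}$ and $s=|\mathcal H|$, so that $s\le\min\{r,a\}$ by (2). If $s=0$, all outputs vanish. Otherwise write an output coordinate as $x/2+x\tau$, where

$$
x=\mathrm{GELU}(h_j),\qquad
\tau=\sigma\Big(\sum_kW_{jk}\,\mathrm{GELU}(h_k)\Big)-\tfrac12.
$$

Here $|x|\le s$ and $|\tau|\le\frac12$. Below, $\gamma$ of an expression means $\gamma$ of the family obtained by varying $j$, $W$ and the $h_k$.

We have $|\mathrm{GELU}'(t)|=|\Phi(t)+t\Phi'(t)|\le1+(2\pi e)^{-1/2}<\frac54$ and $|\mathrm{GELU}(-s)|\le s/2$. Lemmas 5.2 and 5.3 give

$$
\gamma(x)\le\tfrac54(a+s)+\tfrac s2\le3a,\qquad \gamma(\tau)\le3Ka.
$$

With $\phi(t)=t^2/(8s)$ we have

$$
x\tau=\phi(x+2s\tau)-\phi(x-2s\tau).
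$$

Both arguments lie in $[-2s,2s]$, where $\phi$ is $\frac12$-Lipschitz, and $\phi(-2s)=s/2$. By (3),

$$
\gamma\big(\phi(x\pm2s\tau)\big)\le\tfrac12(3a+6sKa+2s)+\tfrac s2\le3(1+rK)a.
$$

Therefore $\gamma(\mathcal H')\le\frac32a+6(1+rK)a\le8(1+rK)a\le\frac12\mu_i(r)a$. This proves both (4) and (5). ∎

**Proof of Theorem 5.5.** Let $\mathcal H_i$ and $\mathcal V_i$ be the families of all entries of $\mathbf z_i$ and of $\mathcal S_{\Sigma_i}\mathbf z_i$, over all models in $\mathcal F$, regarded as functions of $\mathbf u$. Define $a_1=r_1$ and $a_{i+1}=p_ia_i+c_i$, so that $K_{\rm Dec}a_{L+1}=\mu K_{\mathbf u}+c$. We claim that

$$
|\mathcal H_i|\le r_i,\quad\gamma(\mathcal H_i)\le a_i\quad(i\le L+1),\qquad
|\mathcal V_i|\le\kappa_ir_i,\quad\gamma(\mathcal V_i)\le\kappa_ia_i\quad(i\le L).
$$

By (1), the members of $\mathcal H_1$ and $\mathcal V_1$ are linear functionals of Euclidean norm at most $K_{\rm Enc}$ and $K_2K_{\rm Enc}$, respectively. Lemma 5.2(a) and (2) give the claim for $i=1$.

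Given the claim for $i$, inequality (4) and Lemma 5.2(b,c) yield $|\mathcal H_{i+1}|\le r_{i+1}$ and

$$
\gamma(\mathcal H_{i+1})\le\mu_i(\kappa_ir_i)\,\kappa_ia_i+c_i+|\alpha_i|a_i=a_{i+1}.
$$

If $i<L$, the bounds for $\mathcal V_{i+1}$ follow from (1) and Lemma 5.2(c). This proves the claim.

Pooling and decoding form a combination of members of $\mathcal H_{L+1}$ with $\ell_1$ weight at most $K_{\rm Dec}$. Thus

$$
|\mathcal F|\le K_{\rm Dec}r_{L+1},\qquad
\gamma(\mathcal F)\le K_{\rm Dec}\gamma(\mathcal H_{L+1})\le\mu K_{\mathbf u}+c.
$$

Since $\ell(y,y)=0$, we have $0\le\ell(f(\mathbf u),y)\le L_\ell|f(\mathbf u)-y|\le K_\ell$. Apply Fact A.2 with $\eta=\delta/4$, and then Fact A.1 with $\phi_j=\ell(\cdot,y_j)$. With probability greater than $1-\delta$, every $f\in\mathcal F$ satisfies

$$
\sqrt N\,\big(\mathcal L(f)-\mathcal L^S_{emp}(f)\big)\le2L_\ell\gamma(\mathcal F)+K_\ell\sqrt{\tfrac12\log(4/\delta)}. \tag{6}
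$$

This proves the theorem with $\theta=2$, using only half of its confidence term.

If no block is steep, then $2\gamma(\mathcal H_i)\le a_i+r_i$ for all $i$. This holds for $i=1$ because $a_1=r_1$, and (5) gives the inductive step:

$$
2\gamma(\mathcal H_{i+1})\le\mu_i(\kappa_ir_i)\,\kappa_ia_i+c_i+\hat r_i(\kappa_ir_i)+|\alpha_i|(a_i+r_i)=a_{i+1}+r_{i+1}.
$$

Hence $2L_\ell\gamma(\mathcal F)\le L_\ell(\mu K_{\mathbf u}+c)+K_\ell/2$. Since $\frac12\le\sqrt{\frac12\log(4/\delta)}$, the unused half of the confidence term absorbs $K_\ell/2$. So (6) gives the theorem with $\theta=1$. ∎

**Proof of Corollary 5.6.** For $k\ge1$, say that $\mathcal H$ has type $(r,k)$ if $|\mathcal H|\le r$ and $\gamma(\mathcal H)\le kr$. The families $\mathcal H_1$ and $\mathcal V_1$ have types $(r_1,1)$ and $(K_2r_1,1)$.

By Lemma 5.2, affine maps and later SSMs update $r$ as above and preserve $k$. A residual sum takes the larger of its two values of $k$. By (3), a ReLU turns type $(r,k)$ into type $(r,k+1)$. Hence $\mathcal F$ has type $(K_{\rm Dec}r_{L+1},m+1)$, and $2L_\ell\gamma(\mathcal F)\le(m+1)K_\ell$. Substitute this in (6). ∎

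## Appendix C. Comparison with the printed statement

This appendix is not used in the proofs. It lists the differences between our Theorem 5.5 and Theorem 5.5 of [1].

In the three examples, $T=1$, the input $u$ is uniform on $\{0,1\}$, the label is 0, and $\ell(y,y')=|y-y'|$. We take $K_{\mathbf u}=K_y=L_\ell=1$, $N=9$ and $\delta=2^{-10}$. Every SSM has $A=B=C=0$. With probability $2^{-9}>\delta$ all sampled inputs vanish, and a nonnegative model then has generalization gap $(f(1)-f(0))/2$.

**Decoder norm.** In [1] the decoder is bounded in the spectral norm but is applied to vectors controlled in the maximum norm. Consider one block of width $n$, with encoder $u\mapsto u\mathbf e_1$, $D=\mathbf e_1\mathbf e_1^\top$ and $\alpha_1=0$. Let $g_1(\mathbf x)=\mathrm{ReLU}(x_1)\mathbf 1$ and $W_{\rm Dec}=n^{-1/2}\mathbf 1^\top$.

All the weight and system norms in the printed assumption are at most 1, but the gap is $\sqrt n/2$. So the printed bound fails for large $n$. Under the spectral norm hypothesis, our theorem applies with $K_{\rm Dec}$ multiplied by the square root of the width.

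**Bias terms.** Table 1 of [1] omits the leading $K_b$ from $c_i$ in both MLP rows. Its ReLU radius sums over $1\le q\le M-1$ instead of $0\le q\le M$. The missing terms do appear when the layer estimates in Appendix D of [1] are composed.

To see that the printed table fails, use width 2, encoder $u\mapsto(u,0)$ and $D=I$. Let the first block be a ReLU MLP with $M=1$, zero weights, output bias $(0,n)$ and $\alpha_1=1$. Let the second be a logistic GLU with $W=\mathbf e_2\mathbf e_1^\top$ and $\alpha_2=0$. Decoding the second channel gives

$$
f(u)=\mathrm{GELU}(n)\,\sigma(\mathrm{GELU}(u)).
$$

The gap tends to infinity with $n$. With $K_b=2n$ and $K_W=1/n$, the printed bound stays bounded.

**Output radius.** The printed $K_\ell$ uses $r_L$, which by the printed recursion is the radius of the *input* of the last block. We use the output radius $r_{L+1}$, as the proof in [1] intends. For a counterexample to the printed form, take one scalar block with $g_1=0$ and $\alpha_1=n$, unit encoder and decoder, and $K_{\rm Enc}=K_{\rm Dec}=1.1$. The gap is $n/2$, while the printed bound is $1.21n/3+O(1)$.

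**Signs and indices.** We write $|\alpha_i|$ for $\alpha_i$, which changes nothing for nonnegative residual weights. We read the printed $\mu_i(K_1r_1)$ as $\mu_i(K_1r_i)$.

**The factor 2.** Theorem C.2 of [1] bounds the gap by twice the Rademacher complexity plus a confidence term. The factor 2 is lost when that theorem is applied. This accounts for $\theta$ in our statement. We do not know whether $\theta=1$ holds for steep blocks.
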